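# Reconciliation k-Median with Symmetric Interaction Patterns: Polylogarithmic Hardness and Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *reconciliation k-median* one selects $k$ centers, and pays both for serving the data points and for the distance between every two centers. Spoerhase et al. (2023) showed that this problem has a constant-factor approximation. We study the problem in which a weighted graph on $k$ seats, the *pattern*, specifies which pairs of centers are charged. For arbitrary patterns no useful guarantee is possible unless P = NP, so we ask what happens when all seats play the same role.

We show that the best possible ratio is then polylogarithmic. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm achieves ratio $(\log k)^{1/2-\epsilon}$, even when the pattern is a Hamming graph. Under the same hypothesis, the best ratio for connected, uniformly weighted, edge-transitive patterns of constant diameter $t$ is $\Theta(t)$. Conversely, we give a randomized polynomial-time $O(\log n\log k)$-approximation for every vertex-transitive pattern, where $n$ is the number of candidate centers. The algorithm needs only a weaker symmetry condition that can be tested in polynomial time.

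## 1 INTRODUCTION

The representatives chosen for a dataset often have to work with one another. Ordozgoiti and Gionis (2019) modeled this by adding to the $k$-median objective a *disagreement cost*, proportional to the sum of all distances between centers. Spoerhase et al. (2023) obtained a $(6.5+\epsilon)$-approximation for the resulting problem. They observed that, up to a factor of two, disagreement can be measured by the distances to a single *anchor* center.

Frequently only some pairs of representatives interact. A committee may consist of subcommittees, or each member may sit on several panels. The prototypes of a topographic map should resemble their neighbors on a torus. In such cases the anchor no longer measures the cost: if the seats form a cycle, it can overestimate the cost by a factor $\Omega(k)$.

We therefore take as input clients $C$, a set $F$ of $n$ facilities, a metric $d$, and a weighted graph $H=(V,w)$ on $k$ *seats*. We fill the seats with distinct facilities, and pay the service cost plus the weighted length of the edges of $H$. The empty pattern gives $k$-median and the complete pattern gives reconciliation $k$-median. Unrestricted patterns can encode packing problems and are inapproximable. The natural question is whether the constant factor survives when the seats are interchangeable, that is, when $H$ is vertex-transitive.

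**Our Contributions.** First, we show that it does not. Under the randomized Exponential Time Hypothesis (ETH), ratio $(\log k)^{1/2-\epsilon}$ is impossible for Hamming patterns in $\ell_1$-metrics. Ratio $(\log k)^{1/4-\epsilon}$ is impossible even in Euclidean space.

Second, we determine the reach of the anchor method. It gives ratio $O(t)$ for connected, uniformly weighted, edge-transitive patterns of diameter $t$. Under the same hypothesis this is optimal for constant $t$, up to an absolute constant factor.

Third, we give a randomized $O(\log n\log k)$-approximation for all *homogeneous* patterns, a class that contains all weighted vertex-transitive graphs. It fills exactly $k$ seats with exactly $k$ distinct facilities.

**Our Techniques.** In the hardness proof, the facilities are the ordered $t$-cliques of a graph $G$. A large clique of $G$ yields a copy of the pattern with unit edges. The difficulty is the converse, because any seat may use any facility and a cheap solution need not resemble the intended one. An entropy argument shows that changing one coordinate of a seat usually introduces a rare vertex of $G$ that survives a second change. Two such changes commute, so the introduced vertices form a near-clique.

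For the algorithm we embed the metric into a tree. A tree edge with $x$ centers below it must be crossed by at least the smallest boundary weight of an $x$-set in $H$. We nearly attain all these bounds at once. The obstacle is divisibility: if $H$ consists of subcommittees of size $b$, the bound depends on $x \bmod b$. We show that, up to a logarithmic factor, a chain of such subcommittee structures accounts for all these effects, and we find the chain by linear programming.

**Related Work.** For $k$-median, Cohen-Addad et al. (2025) obtained ratio $2+\epsilon$, and a recent preprint gives $1+2/e+\epsilon$ (OpenAI, 2026). With no clients and $n=k$, our problem is metric quadratic assignment. This is inapproximable in general (Queyranne, 1986), and Hassin et al. (2009) treat several special classes of patterns. Popa et al. (2010) combine tree embeddings with an isoperimetric lower bound for the square grid, and our algorithm starts from the same idea. Sparse cuts in vertex-transitive graphs have been linked to blocks of imprimitivity by DeVos and Mohar (2011) and Mimura (2014), among others. Our linear program is a form of spreading metric (Even et al., 2000).

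The closest hardness result is that of Chuzhoy and Naor (2007) for metric labeling, whose pairwise consistency checks suggested our use of tuples. In metric labeling, however, each vertex can be confined to its own list of labels. Our graph $G$ combines randomized graph products (Berman and Schnitger, 1992) with birthday repetition (Aaronson et al., 2014), which Braverman et al. (2017) applied to dense subgraphs. We know of no earlier superconstant hardness for vertex-transitive patterns.

## 2 POLYLOGARITHMIC HARDNESS

This section proves the lower bound and shows that it is tight for constant diameter.

**Preliminaries and Problem Definitions**

**Definition 2.1.** An instance of PATTERN $k$-MEDIAN consists of finite sets $C$ and $F$, a metric $d$ on $C\cup F$, and a graph $H=(V,w)$ with nonnegative edge weights, where $2\le k=|V|\le n=|F|$. We seek an injection $\pi:V\to F$ minimizing
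$$\sum_{c\in C}d(c,\pi(V))+\sum_{\{u,v\}\subseteq V}w_{uv}\,d(\pi(u),\pi(v)).$$
The optimal value is denoted by OPT.

**Definition 2.2.** The *Hamming pattern* $H(t,R)$ has seats $[R]^t$ and a unit-weight edge between any two seats that differ in exactly one coordinate.

This pattern is vertex- and edge-transitive, and has diameter $t$. Approximation ratios of randomized algorithms are in expectation, and $\log$ has base 2. We use randomized ETH in the following form (Impagliazzo et al., 2001): no bounded-error algorithm decides 3SAT on $N$ clauses in time $2^{o(N)}$.

**Reduction.** We start from the quasi-linear PCP theorem of Dinur (2007), combined with the reductions of Papadimitriou and Yannakakis (1991). These give constants $0<\alpha'<\alpha<1$ and a polynomial-time map from formulas with $N$ clauses to bounded-degree graphs $\Gamma$ on $m$ vertices, where $N\le m\le N\,\mathrm{polylog}\,N$. The independence number of $\Gamma$ is at least $\alpha m$ if the formula is satisfiable, and at most $\alpha' m$ otherwise. We assume throughout that $m$ is large.

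Fix constants $\alpha'<\alpha_1<\alpha_2<\alpha$. Let $\ell=\lceil\sqrt m\rceil$ and $M=\lceil\alpha_2^{-\ell}\rceil$. Sample $M$ independent uniform $\ell$-tuples of vertices of $\Gamma$. The graph $G$ has one vertex for each sample. Two samples are adjacent if no edge of $\Gamma$ joins an entry of one to an entry of the other.

Choose a constant $\gamma>0$ with $M^{2\gamma}\le\frac12(\alpha/\alpha_2)^\ell$, and put $R=\lceil M^\gamma\rceil$. Thus $\log R=\Theta(\sqrt m)$. Fix $0<\epsilon<1/4$ and an integer $t\le m^{1/2-\epsilon/2}$. The instance has pattern $H(t,R)$ and no clients. Its facilities are the ordered $t$-cliques of $G$. The distance between two facilities is the number of positions in which they differ.

**Theorem 2.3.** *Assume randomized ETH. There is an absolute constant $\kappa_0>0$ such that, even without clients and in $\ell_1$-metrics, no randomized polynomial-time algorithm for* PATTERN $k$-MEDIAN *has*

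*(a) ratio $\kappa_0t$ on Hamming patterns of diameter $t$, for any sufficiently large constant $t$; or*

*(b) ratio $(\log k)^{1/2-\epsilon}$ on Hamming patterns, for any constant $\epsilon>0$.*

*In Euclidean metrics of unrestricted dimension, the same holds with ratios $\kappa_0\sqrt t$ and $(\log k)^{1/4-\epsilon}$.*

**Analysis.** We first show that $G$ has either a large clique or no well-spread near-clique. Two vertices of $G$ *clash* if they are distinct and non-adjacent.

**Lemma 2.4.** *There is a constant $\eta>0$ such that the following holds with probability $1-o(1)$.*

*(a) If the formula is satisfiable, then $G$ has a clique of size $tR$.*

*(b) Otherwise, for every distribution on the vertices of $G$ that gives each vertex probability at most $1/m^2$, two independent samples clash with probability at least $\eta$.*

*Proof.* (a) The tuples lying inside a fixed independent set of size at least $\alpha m$ form a clique. Their number is binomial with mean at least $(\alpha/\alpha_2)^\ell$. With probability $1-o(1)$ it is at least $M^{2\gamma}\ge tR$.

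(b) A fixed set of at most $\alpha_1m$ vertices of $\Gamma$ contains $s$ of the tuples with probability at most $(M\alpha_1^\ell)^s=2^{-\Omega(\ell s)}$. Choose $s=\Theta(\sqrt m)$ so that this is at most $4^{-m}$. By a union bound, with probability $1-o(1)$,
$$\text{every $s$ tuples together cover more than $\alpha_1m$ vertices of $\Gamma$.}\tag{1}$$

Let $\xi>0$ be a small constant. Before sampling, fix $s$ of the $M$ indices and a graph $D$ on them with maximum degree at most $\xi s$. Reveal the $s\ell$ entries of these tuples one at a time. Call an entry *bad* if it has a $\Gamma$-neighbor among the earlier entries of its own tuple or of a tuple adjacent to it in $D$.

Given the past, an entry is bad with probability $O((\xi s+1)\ell/m)\le K\xi$, where the constant $K$ does not depend on $\xi$. Hence there are at least $(\alpha_1-\alpha')m$ bad entries with probability at most
$$2^{s\ell}(K\xi)^{(\alpha_1-\alpha')m}.$$
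There are at most $M^s2^{s^2}=2^{O(m)}$ choices of the indices and of $D$, and $s\ell=O(m)$. So for small enough $\xi$, with probability $1-o(1)$, every choice has fewer than $(\alpha_1-\alpha')m$ bad entries.

Assume both events hold. Suppose the clashes among some $s$ vertices of $G$ form a graph $D$ of maximum degree at most $\xi s$. Every edge of $\Gamma$ between covered vertices then has an endpoint that occurs as a bad entry. By (1), deleting the bad entries leaves an independent set of more than $\alpha'm$ vertices, a contradiction.

Thus every $s$-set contains a vertex that clashes with more than $\xi s$ others in the set. Removing such a vertex $s$ times shows that every $2s$-set contains at least $\xi s^2$ clashing pairs. This is at least a $\xi/2$ fraction of its pairs.

Finally, draw $2s$ independent samples from a distribution as in (b). They are distinct with probability at least $1/2$. The expected fraction of clashing pairs is therefore at least $\eta:=\xi/4$. □

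The next lemma extracts a near-clique from an arbitrary cheap solution.

**Lemma 2.5.** *Suppose that $G$ has the property in Lemma 2.4(b) and that $t>16/\eta$. Then, under every injection $\pi$, the edges of $H(t,R)$ have average length at least $\kappa t$, where $\kappa=\eta\gamma/256$.*

*Proof.* Put $\zeta=\eta/32$ and $\theta=1/(2tm^2)$. A *move* $\omega=(a,r)\in[t]\times[R]$ turns a seat $z$ into the seat $z^\omega$ by overwriting $z_a$ with $r$. Seats, directions $a$ and moves are chosen uniformly. Suppose that the claim fails. Then $\mathbb E\,d(\pi(z),\pi(z^\omega))<\kappa t$.

*Step 1: stable positions carry most of the entropy.* Position $i$ is *stable* at $z$ if
$$\mathbb P_\omega[\pi(z^\omega)_i\ne\pi(z)_i]\le\zeta.$$
Let $Y(z)$ be $\pi(z)$ with every unstable entry replaced by $*$. The expected number of stars is at most $\kappa t/\zeta=\gamma t/8$. Since $\pi$ is injective, $Y(z)$ and the erased entries determine $z$. Writing Ent for Shannon entropy, we get
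$$\mathrm{Ent}(Y)\ge t\log R-\tfrac{\gamma t}{8}\log M\ge\tfrac78\,t\log R .$$
Let $z_{-a}$ denote all coordinates except $z_a$. The coordinates are independent and $Y$ is a function of $z$, so
$$\mathrm{Ent}(Y)=\sum_aI(Y;z_a\mid z_{<a})\le\sum_aI(Y;z_a\mid z_{-a})=\sum_a\mathrm{Ent}(Y\mid z_{-a}).$$

*Step 2: rare stable entries usually exist.* The *line* of $(z,a)$ consists of the $R$ seats that agree with $z$ outside coordinate $a$. Call $(z,a)$ *good* if there is a position $i$ such that $Y(z)_i\ne *$ and at most a $\theta$ fraction of the seats $z'$ on the line have $Y(z')_i=Y(z)_i$. In that case fix one such $i$ and put $v(z,a)=\pi(z)_i$.

On a fixed line, $Y$ takes at most $R$ values at good points and at most $(1+1/\theta)^t$ values at the other points. If $p$ is the probability that $(z,a)$ is good, Step 1 gives
$$\tfrac78\log R\le\frac1t\sum_a\mathrm{Ent}(Y\mid z_{-a})\le1+p\log R+t\log(1+1/\theta).$$
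The last term is $O(t\log m)=o(\log R)$. Hence $p\ge3/4$.

*Step 3: these entries often clash.* Let $p(z)$ be the probability, over $\omega=(a,r)$, that $(z^\omega,a)$ is good. Its mean is $p$, so $p(z)\ge1/2$ for at least half of the seats.

Fix such a seat $z$. For each $a$, the seat $z^\omega$ is uniform on a line. A given vertex is therefore selected from a given position with probability at most $\theta$. Conditioned on goodness, $v(z^\omega,a)$ takes each value with probability at most $2t\theta=1/m^2$.

Now choose $z$, $\omega=(a,r)$ and $\omega'=(a',r')$ independently. Let $\mathcal E$ be the event that $(z^\omega,a)$ and $(z^{\omega'},a')$ are both good and their selected vertices $v,v'$ clash. The assumption on $G$ gives
$$\mathbb P[\mathcal E]\ge\tfrac12\cdot\tfrac14\cdot\eta=\eta/8.$$

*Step 4: they rarely clash.* The vertex $v$ occupies a stable position at $z^\omega$, and $\omega'$ is independent of $(z,\omega)$. So the probability that $v$ is defined but absent from $\pi((z^\omega)^{\omega'})$ is at most $\zeta$. The same holds for $v'$ and $\pi((z^{\omega'})^\omega)$.

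If $a\ne a'$, these two seats coincide. Two entries of one clique cannot clash. Thus $\mathbb P[\mathcal E]\le2\zeta+1/t<\eta/8$, a contradiction. □

*Proof of Theorem 2.3.* If the formula is satisfiable, split the clique of Lemma 2.4(a) into $t$ sets of size $R$. Let $\pi(z)_a$ be the $z_a$-th vertex of the $a$-th set. Every edge then has length 1. If the formula is unsatisfiable, either $|F|<k$, in which case we reject, or every solution has average edge length at least $\kappa t$.

Put $\kappa_0=\kappa/4$. By Markov's inequality, an algorithm with ratio $\kappa_0t$ distinguishes the two cases with probability at least $3/4-o(1)$. Building the instance and running the algorithm takes time
$$M^{O(t)}=2^{O(m^{1-\epsilon/2})}=2^{o(N)}.$$
This proves (a). For (b), take $t=\lfloor m^{1/2-\epsilon/2}\rfloor$. Then $\log k=t\log R\le m$, so $(\log k)^{1/2-\epsilon}\le\kappa_0t$.

Finally, represent each facility by its indicator vector in $\{0,1\}^{t\times M}$. The $\ell_1$-distances are $2d$ and the Euclidean distances are $\sqrt{2d}$. Since $\sqrt d\ge d/\sqrt t$, the Euclidean gap is at least $\kappa\sqrt t$. □

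**A Matching Bound for Constant Diameter.** Theorem 2.3(a) is tight.

**Theorem 2.6.** *For every $\epsilon>0$,* PATTERN $k$-MEDIAN *has a randomized $(6.5+\epsilon)t$-approximation on connected edge-transitive patterns with equal edge weights and diameter $t$.*

*Proof.* Spread the total weight of $H$ evenly over all pairs of seats. This gives an instance of reconciliation $k$-median. Route each pair of seats along a uniformly random shortest path of $H$. By edge-transitivity all edges have the same expected load. So under any $\pi$, the average distance of a pair is at most $t$ times the average length of an edge. The new optimum is therefore at most $t\cdot\mathrm{OPT}$.

Apply the $(6.5+\epsilon)$-approximation of Spoerhase et al. (2023, Theorem 2.3), and seat the selected facilities uniformly at random. The expected cost equals their reconciliation cost. □

## 3 APPROXIMATION VIA BLOCK DECOMPOSITION

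We now allow arbitrary weights and diameter, as well as disconnected patterns.

**Definition 3.1.** A pattern is *homogeneous* if $V\times V$ can be partitioned into *colors* so that:

1. the diagonal is a color, and the transpose of a color is a color;
2. for any colors $I,J$, the number of $z$ with $(u,z)\in I$ and $(z,v)\in J$ depends only on the color of $(u,v)$;
3. $w$ is constant on each color.

Such a coloring is a (not necessarily commutative) association scheme. If one exists, the algorithm of Weisfeiler and Leman (1968) finds one in polynomial time. Vertex-transitive patterns are homogeneous: take the orbits of the automorphism group on pairs.

An *HST* is a rooted tree whose leaves have equal depth, and whose edge lengths $d_e$ depend only on depth and halve at each step down. Fakcharoenphol et al. (2004) sample in polynomial time an HST $T$ with leaf set $F$ such that $d\le d_T$ and $\mathbb E\,d_T\le O(\log n)\,d$ for every pair.

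> **Algorithm 1: Approximation for homogeneous patterns**
> 1. Compute the function $g$ of Lemma 3.3.
> 2. Move each client $c$ to a nearest facility $\tilde c$, and sample the HST $T$.
> 3. Find a $k$-set $S\subseteq F$ minimizing $\Phi(S)=\sum_cd_T(\tilde c,S)+\sum_ed_e\,g(x_e)$, where $x_e$ counts the members of $S$ below $e$.
> 4. Seat the members of $S$ using Lemma 3.3(b).

**Theorem 3.2.** *On homogeneous patterns, Algorithm 1 is a randomized polynomial-time $O(\log n\log k)$-approximation for* PATTERN $k$-MEDIAN.

The theorem rests on the following lemma, where $w(A,B)$ denotes the total weight between $A$ and $B$.

**Lemma 3.3.** *For a homogeneous pattern one can compute in polynomial time a function $g:\{0,\dots,k\}\to\mathbb Q_{\ge0}$ with two properties.*

*(a) Every $Y\subseteq V$ satisfies $w(Y,V\setminus Y)\ge g(|Y|)/400$.*

*(b) Suppose $k$ tokens lie at the leaves of an HST, possibly several per leaf, with $x_e$ tokens below edge $e$. One can sample in polynomial time a bijection $\pi$ from $V$ to the tokens with*
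$$\mathbb E\sum_{\{u,v\}}w_{uv}\,d_T(\pi(u),\pi(v))\le O(\log k)\sum_ed_e\,g(x_e).$$

*Proof of Theorem 3.2.* The distance $d_T(\tilde c,S)$ is twice the total length of the edges above $\tilde c$ that have $x_e=0$. So $\Phi$ is a sum of functions of the individual counts $x_e$. A dynamic program over subtrees and counts minimizes it.

Let $\pi^*$ be optimal, with image $S^*$, and let $Y_e$ be the set of seats it places below $e$. Its disagreement cost in $T$ is
$$\sum_ed_e\,w(Y_e,V\setminus Y_e)\ge\tfrac1{400}\sum_ed_e\,g(|Y_e|).$$
Also $d(\tilde c,S^*)\le2d(c,S^*)$. Hence $\mathbb E\,\Phi(S)\le\mathbb E\,\Phi(S^*)=O(\log n)\,\mathrm{OPT}$.

Since $d\le d_T$, the output has expected cost at most $\sum_cd(c,\tilde c)+O(\log k)\,\mathbb E\,\Phi(S)$. The first term is at most OPT. □

**Corollary 3.4.** *For homogeneous graphs on $k$ vertices, metric quadratic assignment has a randomized $O(\log^2k)$-approximation. Minimum-cut partitioning of such a graph into any number of parts of exactly prescribed sizes has a randomized $O(\log k)$-approximation.*

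The first statement is the case $n=k$, $C=\emptyset$. The second is Lemma 3.3 for a star with one leaf per part. We now develop Lemma 3.3 through a sequence of lemmas, all proved in Appendix A. We assume $w\not\equiv0$, since otherwise $g=0$ works.

### 3.1 Decomposing the Pattern

A function or relation on $V\times V$ is *invariant* if it is constant on each color. A *block system* is a partition $\mathcal B$ of $V$ whose equivalence relation is invariant. We write $\mathcal B(u)$ for the block containing $u$.

**Observation 1.** *All rows of an invariant function contain the same multiset of values. In particular, all blocks of a block system have equal size. The components of an invariant symmetric relation form a block system. Averaging a pseudometric over each color gives an invariant pseudometric.*

Let $\mathcal M(\mathcal B)$ be the set of invariant pseudometrics $\mu:V\times V\to[0,1]$ that equal 1 between different blocks of $\mathcal B$. Define
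$$\mathrm{vol}(\mu)=\sum_v(1-\mu(u,v)),\qquad\langle\mu\rangle_{\mathcal B}=\sum_{v\in\mathcal B(u)}w_{uv}\,\mu(u,v),\qquad\beta_\mu(r)=|\{v:\mu(u,v)\le r\}|.$$
If $\mathcal B'$ refines $\mathcal B$, put $\delta(\mathcal B',\mathcal B)=w(\{u\},\mathcal B(u)\setminus\mathcal B'(u))$. None of these quantities depends on $u$. Neither does the largest distance from $u$ within its block, which we denote by $\mathrm{diam}_\mu(\mathcal B)$.

For $s\ge1$ and $W>0$, let
$$h_{\mathcal B}(s)=\min\{\langle\mu\rangle_{\mathcal B}:\mu\in\mathcal M(\mathcal B),\ \mathrm{vol}(\mu)\le s\},\qquad s_{\mathcal B}(W)=\min\{s\ge1:h_{\mathcal B}(s)\le W\}.$$
Both are values of polynomial-size linear programs. The function $h_{\mathcal B}$ is continuous and nonincreasing, and it vanishes at the block size.

**Lemma 3.5.** *Let $\mathcal B$ have block size $b$, and let $\mu\in\mathcal M(\mathcal B)$.*

*(a) If $\emptyset\ne Y\subseteq B\in\mathcal B$, then $w(Y,B\setminus Y)\ge|Y|\,h_{\mathcal B}(|Y|)$.*

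*(b) If $\mathcal B'$ refines $\mathcal B$, then $h_{\mathcal B'}\le h_{\mathcal B}\le h_{\mathcal B'}+\delta(\mathcal B',\mathcal B)$.*

*(c) For $0<r<1$ we have $\beta_\mu(r)\le\mathrm{vol}(\mu)/(1-r)$. If open balls of radius $r$ have at most $s$ points, then $h_{\mathcal B}(s)\le\langle\mu\rangle_{\mathcal B}/r$.*

*(d) If $b\ge2$, then $h_{\mathcal B}(\lfloor b/2\rfloor)\,\mathrm{diam}_\mu(\mathcal B)\le2\langle\mu\rangle_{\mathcal B}$.*

The central step shows that if balls grow markedly slower than linearly, then well-separated blocks exist.

**Lemma 3.6.** *Let $\mathcal B$ have block size $b$, let $1\le s\le m\le b/2$, and put $\tau=1/(50m)$. Suppose that $\mu\in\mathcal M(\mathcal B)$ has $\mathrm{vol}(\mu)\le m$ and $\beta_\mu(\tau s)\ge s$. Then one can find in polynomial time a block system refining $\mathcal B$, with block size $b'\in[s,b/2]$, whose distinct blocks are at distance more than $\tau b'$.*

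Applying this repeatedly gives a decomposition at one scale.

**Lemma 3.7.** *Given $\mathcal B$ and $W>0$, let $s=s_{\mathcal B}(W)$. One can find in polynomial time a block system $\mathcal A$ refining $\mathcal B$, with block size $a\ge s$, such that*

*(a) $\delta(\mathcal A,\mathcal B)\le Ws/a$;*

*(b) $m\,h_{\mathcal A}(m)\ge W\min(s,m)/400$ for every integer $1\le m\le a/2$.*

Let $w_{\min}$ be the least positive weight, and put $W_j=8^{j-1}w_{\min}/(6400k)$. Let $\mathcal A_0$ consist of the components of $H$. For $j=1,2,\dots$, apply Lemma 3.7 to $\mathcal A_{j-1}$ and $W_j$. This gives a number $s_j$ and a system $\mathcal A_j$ with block size $a_j$. Stop when the blocks are singletons. This happens after polynomially many steps: once $W_j$ exceeds 400 times the weighted degree, (b) with $m=1$ forces $a_j=1$.

Write $\|x\|_b$ for the distance from $x$ to the nearest multiple of $b$. We define
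$$g(x)=\max_j\,W_j\min(s_j,\|x\|_{a_j}).$$

List the distinct systems $\mathcal A_j$ from finest to coarsest as $\mathcal B_0,\dots,\mathcal B_L$. Their block sizes satisfy $1=b_0\mid b_1\mid\dots\mid b_L$. Put $q_i=b_i/b_{i-1}\ge2$.

An edge has *level* $i$ if it joins different blocks of $\mathcal B_{i-1}$ inside one block of $\mathcal B_i$. Each seat is incident to level-$i$ edges of total weight $\delta_i=\delta(\mathcal B_{i-1},\mathcal B_i)$. It is incident to higher-level edges of total weight $\Delta_i=\sum_{i'>i}\delta_{i'}$.

**Lemma 3.8.** *The function $g$ satisfies Lemma 3.3(a). Moreover, for $1\le i\le L$:*

*(a) $\delta_i\,\mathrm{diam}_\mu(\mathcal B_{i-1})\le800\,\langle\mu\rangle_{\mathcal B_i}$ for all $\mu\in\mathcal M(\mathcal B_i)$;*

*(b) $\Delta_i\|x\|_{b_i}\le3g(x)$ for all $x$.*

Next we order the $q_i$ sub-blocks of each block of $\mathcal B_i$. For a level-$i$ edge $uv$, let $p(u,v)$ be $b_{i-1}$ times the absolute difference between the positions of the sub-blocks of $u$ and $v$.

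**Lemma 3.9.** *For each level $i$ there is a concave nondecreasing function $f_i$ with $f_i(0)=0$ and*
$$f_i(\|x\|_{b_i})=O(\log q_i)\,g(x)\quad\text{for all }x,$$
*such that, for each $B\in\mathcal B_i$, one can sample in polynomial time an order of its sub-blocks satisfying*
$$\frac2{b_i}\sum_{\text{level-}i\text{ edges }uv\subseteq B}w_{uv}\,\mathbb E\min(y,p(u,v))\le f_i(y)\quad\text{for all }y\ge0.$$

### 3.2 Seating the Selected Facilities

On the tree we form groups of exactly the required sizes. For a group $Y$ of tokens, $Y_e$ denotes the number of its tokens below $e$.

**Lemma 3.10.** *Suppose the number of tokens in an HST is divisible by $q$, and $x_e$ of them lie below $e$. One can partition them in polynomial time into groups of size $q$ so that every concave nondecreasing $f$ with $f(0)=0$ satisfies*
$$\sum_Y\sum_ed_e\,f(\|Y_e\|_q)\le5\sum_ed_e\,f(\|x_e\|_q).$$

We apply this lemma at every level. A sampling step between levels prevents the factors of 5 from multiplying.

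**Lemma 3.11.** *In the setting of Lemma 3.3(b), one can sample in polynomial time a bijection whose expected disagreement cost in $T$ is at most*
$$\sum_ed_e\sum_{i=1}^L\Big(5f_i(\|x_e\|_{b_i})+22\,\Delta_i\|x_e\|_{b_i}\Big).$$

Since $L\le\sum_i\log q_i\le\log k$, Lemmas 3.8, 3.9 and 3.11 together prove Lemma 3.3.

### 3.3 Inapproximability for Regular Patterns

Homogeneity cannot be weakened to equality of degrees. The argument is the one that Andreev and Räcke (2006) used for balanced partitioning.

**Claim 1.** *It is NP-hard to approximate* PATTERN $k$-MEDIAN *within any polynomial factor on 2-regular patterns.*

*Proof.* Take a 3-PARTITION instance with polynomially bounded numbers, each at least 3, to be packed into $p$ bins of size $B$. Let $H$ have one cycle for each number, with that number as its length. Let $F$ consist of $p$ clusters of $B$ points, with distance 1 inside clusters and $k2^k$ between them. There are no clients. If a packing exists, then $\mathrm{OPT}=k$. Otherwise $\mathrm{OPT}\ge k2^k$. □

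## 4 CONCLUSION, LIMITATIONS, AND FUTURE WORK

Under randomized ETH, the best polynomial-time ratio for vertex-transitive patterns lies between $(\log k)^{1/2-\epsilon}$ and $O(\log n\log k)$. The hard instances have $n\le k^{1/\gamma}$, so on them both bounds are powers of $\log k$. For uniformly weighted edge-transitive patterns of constant diameter, the anchor method is optimal up to an absolute constant.

Determining the correct exponent remains open, as does removing $n$ from the upper bound. Our hardness proof uses the freedom to select facilities, so it does not apply when $n=k$. It also leaves open whether sparse patterns, such as two-dimensional tori, admit a constant factor. We have not optimized running times or evaluated the algorithm empirically.

## References

Aaronson, S., Impagliazzo, R., and Moshkovitz, D. (2014). AM with multiple Merlins. In *Proc. CCC*.

Andreev, K. and Räcke, H. (2006). Balanced graph partitioning. *Theory of Computing Systems*, 39(6).

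Berman, P. and Schnitger, G. (1992). On the complexity of approximating the independent set problem. *Information and Computation*, 96(1).

Braverman, M., Ko, Y. K., Rubinstein, A., and Weinstein, O. (2017). ETH hardness for densest-k-subgraph with perfect completeness. In *Proc. SODA*.

Calinescu, G., Karloff, H., and Rabani, Y. (2005). Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34(2).

Chuzhoy, J. and Naor, J. (2007). The hardness of metric labeling. *SIAM Journal on Computing*, 36(5).

Cohen-Addad, V., Grandoni, F., Lee, E., Schwiegelshohn, C., and Svensson, O. (2025). A (2+ε)-approximation algorithm for metric k-median. In *Proc. STOC*.

DeVos, M. and Mohar, B. (2011). Small separations in vertex transitive graphs. arXiv:1110.4885.

Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM*, 54(3).

Even, G., Naor, J., Rao, S., and Schieber, B. (2000). Divide-and-conquer approximation algorithms via spreading metrics. *Journal of the ACM*, 47(4).

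Fakcharoenphol, J., Rao, S., and Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3).

Hassin, R., Levin, A., and Sviridenko, M. (2009). Approximating the minimum quadratic assignment problems. *ACM Transactions on Algorithms*, 6(1).

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4).

Mendel, M. and Naor, A. (2007). Ramsey partitions and proximity data structures. *Journal of the European Mathematical Society*, 9(2).

Mimura, M. (2014). Multi-way expanders and imprimitive group actions on graphs. arXiv:1403.2322.

OpenAI (2026). The approximation threshold for metric k-median. Preprint, github.com/openai/math.

Ordozgoiti, B. and Gionis, A. (2019). Reconciliation k-median: Clustering with non-polarized representatives. In *Proc. WWW*.

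Papadimitriou, C. H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3).

Popa, A., Wong, P. W. H., and Yung, F. C. C. (2010). Hardness and approximation of the asynchronous border minimization problem. arXiv:1011.1202.

Queyranne, M. (1986). Performance ratio of polynomial heuristics for triangle inequality quadratic assignment problems. *Operations Research Letters*, 4(5).

Spoerhase, J., Khodamoradi, K., Riegel, B., Ordozgoiti, B., and Gionis, A. (2023). A constant-factor approximation algorithm for reconciliation k-median. In *Proc. AISTATS*, PMLR 206.

Weisfeiler, B. and Leman, A. (1968). The reduction of a graph to canonical form and the algebra which appears therein. *Nauchno-Technicheskaya Informatsia*, 2(9).

## A OMITTED PROOFS OF SECTION 3

*Proof of Observation 1.* Apply condition 2 of Definition 3.1 to $(u,u)$, a color $I$, and its transpose. It shows that $I$ occurs the same number $n_I$ of times in every row. By counting, its transpose occurs equally often.

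Condition 2 also says that products of invariant matrices are invariant. Reachability in an invariant relation is therefore invariant.

Finally, fix a triple of seats, and choose a uniformly random triple with the same three colors. By condition 2, each of its pairs is uniform on its color. Taking expectations in the triangle inequality gives the triangle inequality for the average. Symmetry follows from condition 1. □

*Proof of Lemma 3.5.* (a) Average the cut metric of $Y$ over each color, and multiply by $k/(2|Y|)$. On color $I$ the result equals
$$1-\frac{|I\cap(Y\times Y)|}{|Y|\,n_I}.$$
It therefore belongs to $\mathcal M(\mathcal B)$. Summing over a row gives volume $|Y|$ and cost $w(Y,B\setminus Y)/|Y|$.

(b) For the first inequality, raise all distances between blocks of $\mathcal B'$ to 1. For the second, use $\mathcal M(\mathcal B')\subseteq\mathcal M(\mathcal B)$.

(c) Each point of a ball of radius $r$ contributes at least $1-r$ to the volume. For the second statement, use the pseudometric $\min(1,\mu/r)$.

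(d) Suppose $D=\mathrm{diam}_\mu(\mathcal B)>0$. The open balls of radius $D/2$ around two points of a block at distance $D$ are disjoint. They have equal size and lie in that block. Now apply (c). □

*Proof of Lemma 3.6.* Put $\bar m=4m/3<b$. By Lemma 3.5(c),
$$\beta_\mu(1/4)\le\bar m.\tag{2}$$
Note also that $8\tau\bar m<1/4$.

Let $\mathcal P_0$ be the components of the graph $\{\mu\le\tau s\}$. Given $\mathcal P_i$, let $p_i$ be its block size and $D_i=\mathrm{diam}_\mu(\mathcal P_i)$. As long as $p_i\le\bar m$, let $r_i$ be the least distance between distinct blocks.

- If $r_i>\tau p_i$, return $\mathcal P_i$.
- Otherwise, let $\mathcal P_{i+1}$ be the components of $\{\mu\le r_i\}$. This system is strictly coarser.

All thresholds used are below 1, so each $\mathcal P_i$ refines $\mathcal B$. A returned system has $s\le p_i<b$ and $p_i\mid b$, as required. It remains to rule out that the process reaches an index $I$ with $p_I>\bar m$.

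We claim that $D_i\le3\tau p_i$ for all $i\le I$. In the graph $\{\mu\le\tau s\}$, closed neighborhoods have at least $s$ points. Those of every third vertex on a shortest path are disjoint. So shortest paths have at most $3p_0/s$ edges, and $D_0\le3\tau p_0$.

For the inductive step, let $q=p_{i+1}/p_i\ge2$. The $q$ sub-blocks of a block form a connected graph, with links of length $r_i\le\tau p_i$. All points of the block have the same eccentricity, so it suffices to bound that of one point.

- If $q=2$, an endpoint of a link has eccentricity at most $r_i+D_i\le4\tau p_i\le3\tau p_{i+1}$.
- If $q\ge3$, some sub-block is within $q/2$ links of all others. Its points have eccentricity at most
$$\tfrac q2(r_i+D_i)+D_i\le(2q+3)\tau p_i\le3\tau p_{i+1}.$$

This proves the claim.

Suppose $I=0$. Fix a point and put $a=3\lfloor\bar m/s\rfloor$. Either its whole component lies within $a$ steps in the graph $\{\mu\le\tau s\}$, or a shortest path with $a$ edges starts at it. In both cases more than $\bar m$ points lie within $a+1$ steps. Their distance from the fixed point is at most $(a+1)\tau s\le4\tau\bar m$, contradicting (2).

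Suppose $I>0$. In a block of $\mathcal P_I$, choose $a=\lfloor\bar m/p_{I-1}\rfloor+1$ sub-blocks that form a connected graph. Their union has more than $\bar m$ points. Its diameter is at most $a(r_{I-1}+D_{I-1})\le4\tau ap_{I-1}\le8\tau\bar m$. This again contradicts (2). □

*Proof of Lemma 3.7.* Only the discrete metric has volume 1. So if $s=1$, the weighted degree inside blocks is at most $W$, and singletons satisfy the lemma.

Otherwise $h_{\mathcal B}(s)=W$. Start with $\mathcal A=\mathcal B$, and maintain
$$a\ge s,\qquad\delta(\mathcal A,\mathcal B)\le\frac{Ws}{4a}.$$
By Lemma 3.5(b), this implies $h_{\mathcal A}(s)\ge3W/4$. Thus (b) holds for all $m\le s$.

Suppose (b) fails for some $m$ with $s<m\le a/2$. Let $\mu$ attain $h_{\mathcal A}(m)$, and put $\tau=1/(50m)$. Then $\langle\mu\rangle_{\mathcal A}<\tau Ws/8$. If $\beta_\mu(\tau s)<s$, Lemma 3.5(c) would give $h_{\mathcal A}(s)<W/8$, which is false.

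Hence Lemma 3.6 supplies a refinement $\mathcal A'$ with block size $a'\in[s,a/2]$, and
$$\delta(\mathcal A',\mathcal B)\le\frac{\langle\mu\rangle_{\mathcal A}}{\tau a'}+\frac{Ws}{4a}\le\frac{Ws}{8a'}+\frac{Ws}{8a'}=\frac{Ws}{4a'}.$$
Replace $\mathcal A$ by $\mathcal A'$ and repeat. There are at most $\log k$ repetitions. □

In the next two proofs, $j(i)$ is the index with $\mathcal A_{j(i)-1}=\mathcal B_i$ and $\mathcal A_{j(i)}=\mathcal B_{i-1}$. Lemma 3.7 gives
$$\delta_i\le W_{j(i)}\,s_{j(i)}/b_{i-1}\le W_{j(i)}.\tag{3}$$
We also use two elementary facts. If $b\mid a$, then $\|x\|_b\le\|x\|_a$. If $f$ is concave and nondecreasing with $f(0)=0$, then $x\mapsto f(\|x\|_b)$ is even and subadditive.

*Proof of Lemma 3.8.* Fix $j$ and $Y\subseteq V$. For each $B\in\mathcal A_j$ that $Y$ splits, apply Lemmas 3.5(a) and 3.7(b) to the smaller of $B\cap Y$ and $B\setminus Y$. This gives
$$w(Y,V\setminus Y)\ge\frac{W_j}{400}\sum_{B\in\mathcal A_j}\min\big(s_j,\big\||B\cap Y|\big\|_{a_j}\big)\ge\frac{W_j}{400}\min\big(s_j,\big\||Y|\big\|_{a_j}\big),$$
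which is Lemma 3.3(a).

(a) We may assume $b_{i-1}\ge2$. Put $j=j(i)$ and $m=\lfloor b_{i-1}/2\rfloor$. By Lemma 3.7(b) and (3),
$$h_{\mathcal B_{i-1}}(m)\ge\frac{W_j}{400}\min(s_j/m,1)\ge\frac{\delta_i}{400}.$$
Raise $\mu$ to 1 between blocks of $\mathcal B_{i-1}$, and apply Lemma 3.5(d).

(b) Let $y=\|x\|_{b_i}\le b_i/2$. For $i'>i$ and $j=j(i')$, the block size $a_j=b_{i'-1}$ is a multiple of $b_i$. Hence $W_j\min(s_j,y)\le g(x)$.

If $s_j\ge y$, then $\delta_{i'}y\le W_jy\le g(x)$. The values $W_jy$ are distinct terms of a geometric sequence with ratio 8, so these levels contribute at most $\frac87g(x)$.

If $s_j<y$, then (3) gives $\delta_{i'}y\le g(x)\,b_i/(2b_{i'-1})$. Block sizes at least double with each level, so these levels contribute at most $g(x)$. □

*Proof of Lemma 3.9.* Write $b=b_i$ and $b'=b_{i-1}$. Every block of every $\mathcal A_j$ is connected in $H$: by definition for $j=0$, and by Lemmas 3.5(a) and 3.7(b) otherwise. Thus $\delta_i\ge w_{\min}$.

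Let $r$ be the largest index with $W_r\le\delta_i/6400$. Then $1\le r<j(i)$, by the choice of $W_1$ and by (3), and $\delta_i=O(W_r)$.

*Scales.* For $j\le r+1$, put $\sigma_j=s_{\mathcal B_i}(W_j)$. This sequence is nonincreasing and at most $b$. Choose $\mu_j\in\mathcal M(\mathcal B_i)$ with volume at most $\sigma_j$ and cost at most $W_j$.

For $j\le r$, the system $\mathcal B_i$ refines both $\mathcal A_{j-1}$ and $\mathcal A_j$. Hence $\sigma_j\le s_j$ and
$$W_j\min(\sigma_j,\|x\|_b)\le g(x).\tag{4}$$

Under $\mu_1$, edges inside a block have length at most $W_1/w_{\min}$. Blocks therefore have diameter at most $1/2$, and $\sigma_1\ge b/2$.

For $j\le r$, Lemma 3.8(a) gives $D_j:=\mathrm{diam}_{\mu_j}(\mathcal B_{i-1})\le800W_j/\delta_i\le1/8$. Together with Lemma 3.5(c) and $W_{j+1}=8W_j$, this yields
$$\max(b',\sigma_{j+1})\le\beta_{\mu_j}(1/8)\le\beta_{\mu_j}(1/2)\le2\sigma_j.\tag{5}$$

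*Partitions.* For each $j\le r$ we use the random partition of Calinescu et al. (2005), analyzed as in Mendel and Naor (2007). Choose $\rho\in[1/4,3/8]$ uniformly, and order $B$ at random. Assign each seat to the first seat within $\mu_j$-distance $\rho$ of it.

Given $\rho$, two seats at distance $z\le1/8$ are separated with probability at most
$$1-\frac{\beta_{\mu_j}(\rho-z)}{\beta_{\mu_j}(\rho+z)}\le\ln\beta_{\mu_j}(\rho+z)-\ln\beta_{\mu_j}(\rho-z).$$
Integrate over $\rho$ and use (5). Two seats at any distance $z$ are then separated with probability at most $\Lambda_jz$, where
$$\Lambda_j=8+16\ln\frac{2\sigma_j}{\max(b',\sigma_{j+1})}.$$

Fix a representative of each sub-block, and move the whole sub-block to the part of its representative. Call the resulting partition $P_j$. Each part lies in a ball of radius $1/2$, so it has at most $2\sigma_j$ seats. At each seat, the expected weight of level-$i$ edges separated by $P_j$ is at most
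$$\Lambda_j(W_j+2\delta_iD_j)=O(\Lambda_jW_j).$$

*The order.* Sort the sub-blocks lexicographically by their parts in $P_1,\dots,P_r$. If none of $P_1,\dots,P_j$ separates $u$ and $v$, then $p(u,v)\le2\sigma_j$. In all cases $p(u,v)\le b\le2\sigma_1$.

Classify the edges by the first partition that separates them. Those never separated weigh at most $\delta_i=O(W_r)$ per seat. With $\Lambda_{r+1}=0$ and a suitable absolute constant $K$, the required inequality therefore holds for
$$f_i(y)=K\sum_{j=1}^r(\Lambda_j+\Lambda_{j+1})\,W_j\min(y,\sigma_j).$$

*The bound on $f_i$.* Let $y=\|x\|_b$ and $\sigma'_j=\max(b',\sigma_j)$. Then $\Lambda_j\le20+16\ln(\sigma'_j/\sigma'_{j+1})$. The logarithms telescope to at most $\ln q_i$, so by (4) they contribute $O(\log q_i)\,g(x)$.

For the constant terms, group the indices $j\le r$ by $\lfloor\log\sigma_j\rfloor$. By (5), $b'/2\le\sigma_j\le b$, so there are $O(\log q_i)$ groups. Within a group, the terms $W_j\min(y,\sigma_j)$ sum to at most $16/7$ times the last one. By (4), that term is at most $g(x)$. □

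*Proof of Lemma 3.10.* Fix a depth-first order of the tokens, and put $\psi(x)=f(\|x\|_q)$. We process the tree from the bottom up. The tokens below each finished node are kept in full groups and at most one partial group. At a leaf we form these groups arbitrarily.

At an inner node we visit the children in turn. Let $Y$ be the partial group below the current child edge $e$, and let $Y'$ be the partial group left from earlier children. Either may be empty.

- If $|Y|+|Y'|\le q$, unite them.
- Otherwise, complete the larger with the first $z=q-\max(|Y|,|Y'|)$ tokens of the smaller. Here $z\le\min(|Y|,q-|Y|)=\|x_e\|_q$.

For an edge $e'$, consider the sum of $\psi(U_{e'})$ over all current groups $U$. When the lower end of $e'$ is finished, this sum equals $\psi(x_{e'})$.

The groups $Y$ and $Y'$ lie below different children, so uniting them changes none of these sums. Moving a prefix $Z$ out of a group $U$ changes the sum at $e'$ only if both $Z$ and $U\setminus Z$ have tokens below $e'$. All such edges lie between the current node and the last token of $Z$, so their total length is at most $2d_e$. At each of them the increase is
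$$\psi(Z_{e'})+\psi(U_{e'}-Z_{e'})-\psi(U_{e'})\le2\psi(Z_{e'})\le2\psi(x_e).$$
The step for $e$ thus adds at most $4d_e\psi(x_e)$ to the total. Summing over $e$ proves the lemma. □

*Proof of Lemma 3.11.* Let $X_0$ be the given tokens. To obtain $X_i$, list $X_{i-1}$ in depth-first order and keep every $q_i$-th token, starting at a uniformly random offset. Let $x^i_e$ count the tokens of $X_i$ below $e$.

The number $b_ix^i_e$ is an unbiased rounding of $b_{i-1}x^{i-1}_e$ to an adjacent multiple of $b_i$. Consequently, $b_{i-1}x^{i-1}_e$ has mean $x_e$ and stays between two consecutive multiples of $b_i$ that enclose $x_e$. On that interval $f(\|\cdot\|_{b_i})$ is concave whenever $f$ is concave and nondecreasing. Jensen's inequality gives
$$\mathbb E\,f\big(b_{i-1}\|x^{i-1}_e\|_{q_i}\big)\le f(\|x_e\|_{b_i}).\tag{6}$$

*Matching groups to tokens.* Put $q=q_i$, and split $X_{i-1}$ into groups of size $q$ by Lemma 3.10. Match the groups to the tokens of $X_i$ so as to minimize the total distance from group members to their matched token. We claim that, given $X_{i-1}$, this total has expectation at most $22Q$, where $Q=\sum_ed_e\|x^{i-1}_e\|_q$.

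A random member of a group $Y$ has expected total distance
$$\sum_e2d_e\,Y_e(q-Y_e)/q\le2\sum_ed_e\|Y_e\|_q$$
to the other members. By Lemma 3.10, we can therefore choose one center per group at total distance at most $10Q$.

Let $c_e$ count the centers below $e$. Moving all tokens to their centers shows that $\sum_ed_e|x^{i-1}_e-qc_e|\le10Q$. Unbiased rounding gives $\mathbb E|x^{i-1}_e-qx^i_e|\le2\|x^{i-1}_e\|_q$.

In a tree, the centers can be matched to $X_i$ at cost $\sum_ed_e|c_e-x^i_e|$. Moving each group first to its center and then along this matching costs at most $10Q+(10Q+2Q)$ in expectation. This proves the claim.

*Assigning blocks.* Assign the blocks of $\mathcal B_L$ bijectively to $X_L$, and proceed downwards. Suppose $B\in\mathcal B_i$ has received a token, matched to the group $Y$. List $Y$ in depth-first order. List the sub-blocks of $B$ in a fresh random order from Lemma 3.9. Pair the two lists after a uniformly random cyclic shift.

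Let $\pi_i(v)$ be the token assigned to $\mathcal B_i(v)$. The output is the bijection $\pi_0$. The claim and (6) give
$$\mathbb E\sum_vd_T(\pi_{i-1}(v),\pi_i(v))\le22\sum_ed_e\|x_e\|_{b_i}.\tag{7}$$

The tokens of $Y$ below a tree edge $e$ are consecutive in their list. So for a level-$i$ edge $uv$ in $B$, the shift puts $\pi_{i-1}(u)$ and $\pi_{i-1}(v)$ on opposite sides of $e$ with probability at most
$$\frac2{b_i}\min\big(b_{i-1}\|Y_e\|_q,\ p(u,v)\big).$$
By Lemma 3.9, the expected weight separated in this way is at most $f_i(b_{i-1}\|Y_e\|_q)$. Lemma 3.10 and (6) now give
$$\mathbb E\sum_{uv\text{ of level }i}w_{uv}\,d_T(\pi_{i-1}(u),\pi_{i-1}(v))\le5\sum_ed_e\,f_i(\|x_e\|_{b_i}).\tag{8}$$

Finally, bound the length of each level-$i$ edge $uv$ by that of the walk
$$\pi_0(u),\dots,\pi_{i-1}(u),\pi_{i-1}(v),\dots,\pi_0(v).$$
The middle steps are bounded by (8). For every seat $v$ and level $i$, the step between $\pi_{i-1}(v)$ and $\pi_i(v)$ is used by edges of total weight $\Delta_i$. Adding (8) to $\Delta_i$ times (7), over all levels, proves the lemma. □
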